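# A superpolynomial worst-case lower bound for the Harker and Pang algorithm on the Fathi problem, with a sharp threshold on the extra stepsize

Claude

*Autonomous unpublished manuscript*

The Harker and Pang algorithm for the linear complementarity problem moves along the Newton-min direction up to the first kink of the min-function, and then goes past it by an extra stepsize. Dussault, Frappier, and Gilbert proved that, on the Fathi problem of dimension $n$ started at zero, it takes exactly $n$ iterations when the extra stepsizes are small enough. We keep the problem, the starting point, and the algorithm, and let each extra stepsize be any acceptable number in $(0,\gamma/n^2]$. For large $n$, every run takes exactly $n$ iterations if $\gamma\leqslant1$, and $n+O(1)$ iterations if $\gamma<8$. If $\gamma>8$ and $\theta<1/2$, some run takes at least $2^{n^\theta}$ iterations. This last bound is a worst case, in exact arithmetic, over extra stepsizes that may vary from one iteration to the next.

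**Keywords:** Fathi problem, Harker and Pang algorithm, iterative complexity, linear complementarity problem, Newton-min algorithm, Newton path.

**AMS MSC 2020:** 49M15, 65K15, 90C33, 90C60.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ such that $0\leqslant x\perp(Mx+q)\geqslant0$. Its solutions are the zeros of the min-function $F$, and also of the merit function $\Theta$, where
$$F(x):=\min(x,Mx+q),\qquad \Theta(x):=\tfrac12\|F(x)\|^2 .$$
The Newton-min algorithm is Newton's method applied to $F$. In the globalization of Harker and Pang [7], the stepsize is the one that reaches the first kink of $F$, plus an *extra stepsize* $\varepsilon>0$. Any $\varepsilon$ that avoids the kinks and decreases $\Theta$ sufficiently is acceptable. The finite termination of this method is studied in [6], and another treatment of the kinks is proposed in [4].

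The work closest to ours is that of Dussault, Frappier, and Gilbert [3]. They show that the algorithm solves the Fathi problem [5] from zero in exactly $n$ iterations, provided $\varepsilon$ is sufficiently small. They do not quantify this proviso, but their experiments show that it matters. With $\varepsilon\leqslant10^{-5}$, they count 256 iterations for $n=256$, 524 for $n=512$, and 6367 for $n=1024$.

This paper determines how small $\varepsilon$ must be, and shows that the lower bound $n$ becomes superpolynomial just beyond that point. Suppose that the algorithm starts at zero and that its extra stepsizes are at most $\gamma/n^2$, with $\gamma$ fixed and $n$ large.

- If $\gamma\leqslant1$, there are exactly $n$ iterations. If $\gamma<8$, there are $n+O(1)$ iterations (proposition 4.2).
- If $\gamma>8$ and $\theta<1/2$, some acceptable sequence of extra stepsizes leads to at least $2^{n^\theta}$ iterations (proposition 5.8).

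The sequences in the second statement are finely tuned and far from constant. We prove no lower bound for a constant extra stepsize above the threshold.

Exponential examples for pivoting methods are classical. As $\varepsilon\to0$, the algorithm follows a piecewise linear Newton path, as do the methods of Katzenelson [8] and Ralph [12]. Murty [10], [11; chapter 6] and Fathi [5] showed that complementary pivot paths, which are of this type, can have exponentially many pieces. A bad starting point is therefore to be expected, and corollary 3.5 records one. The difficulty here is that the starting point is prescribed and its Newton path has only $n$ pieces. The long path has to be *created by the algorithm*, through the changes that its extra steps make to the residual. Two of our tools are borrowed. Lemma 3.4 uses the reflection idea of Klee and Minty [9], and lemma 3.2 uses the binary counting that is usual for least-index rules (see [11], or [1] for a recent instance).

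Section 2 recalls the algorithm, and section 3 rewrites the Fathi problem as a three-term recurrence. Sections 4 and 5 treat the two sides of the threshold. Section 6 compares the results with the experiments of [3], and section 7 concludes.

**Notation.** We write $[i:j]:=\{i,\dots,j\}$ and $a^+:=\max(a,0)$ for a scalar $a$. The vector of all ones is $e$, and $\|\cdot\|$ is the Euclidean norm.

## 2 The Harker and Pang algorithm

Let $x$ satisfy $x_i\neq(Mx+q)_i$ for all $i$. Its *target* $\hat x$ is defined by $\hat x_i=0$ when $x_i<(Mx+q)_i$, and by $(M\hat x+q)_i=0$ otherwise. The Newton-min direction is $d:=\hat x-x$. A *break-stepsize* is a number $\alpha>0$ such that $(x+\alpha d)_i=(M(x+\alpha d)+q)_i$ for some $i$. We fix $\omega\in(0,1/2)$ and use the formulation of [3; algorithm 2.4].

**Algorithm 2.1 (Harker and Pang).** One iteration from a point $x$ as above, which is not a solution, goes as follows.

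1. If $(0,1)$ contains no break-stepsize, stop with the solution $\hat x$.
2. Otherwise, let $\check\alpha$ be the smallest break-stepsize. Choose $\varepsilon>0$ such that $\alpha:=\check\alpha+\varepsilon$ is not a break-stepsize and
$$\Theta(x+\alpha d)\leqslant(1-2\omega\alpha)\,\Theta(x).\tag{2.1}$$
The next iterate is $x+\alpha d$.

All sufficiently small $\varepsilon>0$ are acceptable, because $\Theta(x+\check\alpha d)=(1-\check\alpha)^2\Theta(x)$. We call *$\bar\varepsilon$-run* an execution of the algorithm whose extra stepsizes are all at most $\bar\varepsilon$.

## 3 The Fathi problem

The data of the Fathi problem are
$$M_{ij}=4\min(i,j)-2\quad(i\ne j),\qquad M_{ii}=4i-3,\qquad q=-e .$$
The matrix is symmetric positive definite, and the solution is $(1,0,\dots,0)$.

### A three-term recurrence

A *state* is a vector $u=(u_0,\dots,u_{n+1})$ such that $u_{n+1}=u_n$ and whose *time* $t(u):=-(u_0+u_1)/2$ is positive. States correspond one-to-one to pairs $(x,t)$ with $t>0$, through $u_i=t(x+Mx-e)_i$ for $i\in[1:n]$. Taking second differences of $(M+I)_{ij}=4\min(i,j)-2$ gives $u_{i-1}-2u_i+u_{i+1}=-4tx_i$. Hence, for $i\in[1:n]$,
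$$g_i(u):=\frac{u_{i-1}+u_{i+1}}2=t(Mx-e-x)_i,\qquad f_i(u):=\frac{|g_i(u)|-u_i}2=-tF_i(x).$$
We call $f(u)$ the *residual* of $u$. Note that $u_i\geqslant-2f_i(u)$.

The *cell* $\sigma\in\{-1,1\}^n$ is the set of states such that $\sigma_ig_i(u)>0$ for all $i$. A state has residual $f$ and satisfies $\sigma_ig_i\geqslant0$ for all $i$ if and only if
$$u_{i-1}+u_{i+1}=2\sigma_i(u_i+2f_i),\qquad i\in[1:n],\tag{3.1}$$
and all the numbers $u_i+2f_i$ are nonnegative. These numbers are then the $|g_i|$. We denote by $C_k$ the cell in which $\sigma_i=1$ exactly for $i\in[2:k]$. The point $x=0$ lies in $C_1$, and the solution lies in $C_n$.

The recurrence can be solved explicitly at both ends. If $\sigma_1=-1$ and $\sigma_2=\dots=\sigma_k=1$, then, for $i\in[1:k]$,
$$\begin{aligned}u_i&=u_k+(k-i)(u_k-u_{k+1})+4\sum_{l=i+1}^k(l-i)f_l,\\ t(u)&=(k-\tfrac12)u_k-(k-\tfrac32)u_{k+1}+2f_1+\sum_{l=2}^k(4l-6)f_l .\end{aligned}\tag{3.2}$$
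For $u_k=0$, $u_{k+1}=-2$, and $f=e$, this time equals
$$\tau_k:=2k^2-2k+1 .$$
If $\sigma_i=-1$ and $f_i=1$ for all $i>k$, then the equations (3.1) with $i>k$ say that, for some $c\in\mathbb R$,
$$u_i=-1-c(-1)^ir_i\quad(i\geqslant k),\qquad\text{where } r_i:=2(n-i)+1.\tag{3.3}$$

All the points of a cell have the same target $\hat x$. We denote by $T$ the state of $(\hat x,1)$. It is the solution of (3.1) with $f=0$ that has time $1$.

**Lemma 3.1 (target of a cell).** *For $i\in[1:n]$, the number $T_i$ is nonzero, has the sign of $-\sigma_1\cdots\sigma_i$, and satisfies $|T_i|\leqslant|T_{i-1}|\leqslant3|T_i|$. For $i<n$,*
$$|T_{i-1}|=2|T_i|-\sigma_i\sigma_{i+1}|T_{i+1}|.\tag{3.4}$$
*If $\sigma_1=-1$, then $T_1+T_2=2$. For the cell $C_k$,*
$$T_i=(-1)^{i-k}r_i/D_k\quad(i\geqslant k),\qquad\text{where } D_k:=4(k-1)(n-k)+1.\tag{3.5}$$

PROOF. We have $T_{n+1}=T_n\ne0$, since otherwise $T=0$. By downward induction, $T_{i-1}=2\sigma_iT_i-T_{i+1}$ has the sign of $\sigma_iT_i$ and has modulus between $|T_i|$ and $3|T_i|$. As $T_0+T_1=-2$, we get $T_0<0$. The signs and (3.4) follow. If $\sigma_1=-1$, then $T_0=-2T_1-T_2$, so that $T_1+T_2=2$. Finally, the vector in (3.5) satisfies the equations with $i>k$, and (3.2) with $f=0$ gives its normalization. (This formula is also in [3; lemma 3.1].) $\square$

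### Iterations and Newton paths

If $u$ is the state of $(x,t)$, then $u+\mu T$ is the state of $(x+\alpha d,t+\mu)$ with $\alpha=\mu/(t+\mu)$. We give time $1$ to the starting point and, as long as the stepsizes are less than $1$, we identify the iterates with the states obtained in this way.

The state $\bar u$ reached with the stepsize $\check\alpha$ is called the *exit*, and its time is denoted by $\bar t$. The next iterate is $\bar u+\lambda T$, where the *overshoot* $\lambda>0$ is related to the extra stepsize by
$$\varepsilon=\frac{t\lambda}{\bar t(\bar t+\lambda)}\leqslant\frac\lambda{\bar t},\qquad \lambda=\frac{\varepsilon\bar t^{\,2}}{t-\varepsilon\bar t}.\tag{3.6}$$
The condition $\alpha<1$ reads $\varepsilon\bar t<t$.

We order the cells lexicographically by the signs of $(T_1,\dots,T_n)$, a negative sign coming first.

**Lemma 3.2 (one iteration).** *There is a break-stepsize in $(0,1)$ unless $u\in C_n$. The residual is constant between $u$ and $\bar u$, and*
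$$f_i(\bar u+\lambda T)=f_i(u)+\big(-\lambda T_i-|g_i(\bar u)|\big)^+ .\tag{3.7}$$
*A stepsize in $(\check\alpha,1]$ leads to a larger cell. If it changes only signs $\sigma_i$ with $i\leqslant K$, the increase already shows in the first $K$ signs of $T$.*

PROOF. We have $\sigma_ig_i(u+\mu T)=|g_i(u)|+\mu T_i$. Thus $g_i$ changes sign for some $\mu>0$ if and only if $T_i<0$, and all the $T_i$ are positive only in $C_n$. Substitution in the definition of $f_i$ gives the claims on the residual. Let $i$ be the smallest index at which $\sigma$ changes. By lemma 3.1, the signs of $T_1,\dots,T_{i-1}$ are preserved, and that of $T_i$ becomes positive. $\square$

The *Newton path* $P(f)$ is the set of states with residual $f$. The state of $(x,t)$ belongs to it if and only if $tx+f$ solves the LCP with data $M$ and $f-Mf-te$. Since $M$ is positive definite, this LCP has a unique solution, which depends continuously on the data vector [2]. Hence $P(f)$ has exactly one state $u(f,t)$ of each time $t$, and $u(\cdot,\cdot)$ is continuous.

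**Lemma 3.3 (following a Newton path).** *Let $u^1,\dots,u^p$ be states of $P(f)$ that lie in cells and have times larger than $t>0$. There is $\zeta>0$ such that the following holds for every iterate $u$ with $\|f(u)-f\|<\zeta$ and $t(u)<t+\zeta$. If the subsequent extra stepsizes are small enough, then the residual changes as little as desired and, for each $l$, some iterate lies in the cell of $u^l$ and has time at most $t(u^l)$. In particular, $P(f)$ meets its cells in increasing order.*

PROOF. Choose $\zeta$ such that, for all $l$, we have $t+2\zeta<t(u^l)$ and $u(f',t')$ lies in the cell of $u^l$ whenever $\|f'-f\|<2\zeta$ and $|t'-t(u^l)|\leqslant\zeta$. For these residuals $f'$, the exit times are bounded, because $u(f',t')/t'=u(f'/t',1)$ lies in $C_n$ for large $t'$.

By (3.6), the overshoots therefore tend to zero with the extra stepsizes. By lemma 3.2, there are fewer than $2^n$ of them. Their sum and the total change of the residual can thus be made arbitrarily small, and less than $\zeta$.

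The polygonal line through the iterates, completed by a half-line in $C_n$, is parametrized by time. Some time in $[t(u^l)-\zeta,t(u^l)]$ belongs to no overshoot segment. The state of the line at that time lies both in the cell of $u^l$ and in the cell of the preceding iterate. The last claim follows from lemma 3.2, by starting a run on $P(f)$. $\square$

The next lemma shows that $\nu$ simultaneous kinks can be perturbed into $2^\nu$ cells on a single Newton path.

**Lemma 3.4 (unfolding a multiple kink).** *Let $u^0$ be a state at which $g_i$ vanishes exactly for the indices $i_1<\dots<i_\nu$. Let $u^\zeta\to u^0$ as $\zeta\downarrow0$, with $g_{i_l}(u^\zeta)=\zeta^l$ for all $l$. Then, for small $\zeta$, the path $P(f(u^\zeta))$ meets $2^\nu$ different cells, at states that tend to $u^0$.*

PROOF. Put $f:=f(u^\zeta)$. Choose the signs $\sigma_{i_l}$ arbitrarily, and take the other signs from $g(u^0)$. Define $u$ by (3.1), going down from $u_{n+1}=u_n=u^\zeta_n$. The difference $z:=u-u^\zeta$ satisfies $z_{i-1}=2\sigma_iz_i-z_{i+1}$, except for an additional term $O(\zeta^l)$ when $i=i_l$. Hence $z=O(\zeta)$ and $z_{i_l}=O(\zeta^{l+1})$. For small $\zeta$, the time $t(u)$ and all the numbers $u_i+2f_i=|g_i(u^\zeta)|+z_i$ are positive. So $u$ lies on $P(f)$ and in the cell $\sigma$. $\square$

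**Corollary 3.5 (arbitrary starting points).** *On the Fathi problem, a run whose stepsizes are at most $1$ has at most $2^n$ iterations. There is a starting point from which every run with small enough extra stepsizes has at least $2^{n-1}$ iterations, and exactly $2^n$ if $n$ is even.*

PROOF. The upper bound follows from lemma 3.2. By solving $u_{i-1}=2g_i-u_{i+1}$ downward, one can prescribe $g_2,\dots,g_n$, and then choose $u_0$ so that the time is $1$. If $n$ is even, one can also prescribe $g_1$, because a nonzero solution of $g=0$ then has $u_0=u_1\neq0$. Apply lemma 3.4, start at the earliest of the states it provides, and use lemma 3.3. $\square$

## 4 The iterative complexity below the threshold

In this section, $\gamma\in(0,8)$ is fixed and we consider a $(\gamma/n^2)$-run started at zero. Its initial residual is $e$. The constant $8$ comes from the following computation, which is tightest for $k$ near $n/2$.

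**Lemma 4.1 (a regular iteration).** *Let $K$ be a large enough constant, and let $n$ be large. Suppose that the iterate lies in $C_k$ with $k\in[2:n-1]$, that $\|f-e\|_\infty\leqslant K/n$, and that $f_i=1$ for $i>k$. Then the next iterate lies in $C_{k+1}$, and its residual has the same two properties with $k+1$ in place of $k$.*

PROOF. By (3.3) and (3.5), the components of $g$ that can vanish are $g_{k+1},g_{k+3},\dots$, in this order. At the exit, $\bar u_{k+1}=-2$ and $\bar u_k=2/r_{k+1}$. So (3.2) gives $\bar t=(1+O(1/n))\tau_k$.

At the iterate itself, $u_k\geqslant-2-O(1/n)$, and hence $u_{k+1}\leqslant O(1/n)$ by (3.3). So (3.2) gives $t\geqslant(1-O(1/n))\tau_{k-1}$. By (3.6), the stepsize is less than $1$ and
$$\lambda\leqslant(1+O(1/n))\frac{\gamma\tau_k^2}{n^2\tau_{k-1}}=(1+O(1/n))\frac{2\gamma(k-1)(k+O(1))}{n^2},$$
where the term $O(1)$ does not depend on $K$.

If $k+3\leqslant n$, the overshoot needed to reach $g_{k+3}=0$ is
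$$D_k\Big(\frac1{r_{k+3}}-\frac1{r_{k+1}}\Big)>\frac{4(k-1)}{n-k}.$$
The ratio of $\lambda$ to this number is at most $\gamma k(n-k)/(2n^2)+O(1/n)\leqslant\gamma/8+O(1/n)<1$. So only $g_{k+1}$ changes sign. By (3.7), only $f_{k+1}$ changes. It increases by $\lambda r_{k+1}/D_k\leqslant\lambda/(2k-2)$, which is at most $K/n$ if $K$ is large enough. $\square$

The first iteration is not covered by the lemma, and it may cross several kinks. The next proof shows that this disturbance remains confined to the first 18 indices.

**Proposition 4.2 (below the threshold).** *Let $0<\gamma<8$, and let $n$ be large enough. On the Fathi problem, the number of iterations of any $(\gamma/n^2)$-run started at zero differs from $n$ by at most $2^{18}$. It equals $n$ if $\gamma\leqslant1$.*

PROOF. In the first iteration, $g_i$ vanishes at time $1+1/r_i$ for even $i$. The first two break-stepsizes are thus $1/(2n-2)$ and $1/(2n-6)$, which differ by more than $1/n^2$. The overshoot is less than $8/n^2$, so the new residual is $e+O(1/n)$. If $\gamma\leqslant1$, lemma 4.1 applies for $k=2,\dots,n-1$. One more iteration is made from $C_n$, which gives a total of $n$.

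Now let $\gamma<8$. Since $1/r_i-1/r_2>(i-2)/(2n^2)$ for $i>2$, the first iteration leaves $\sigma_i=-1$ and $f_i=1$ for $i\geqslant17$. From then on, $\sigma_1=-1$ and $\sigma_2=1$, so that $|T_i|\leqslant2$ for $i\geqslant1$.

Call an iterate *early* if it is not in $C_{18}$ and has $\sigma_i=-1$ and $f_i=1$ for all $i\geqslant19$. We show by induction that a step from an early iterate changes no $\sigma_i$ with $i\geqslant19$. By lemma 3.2, fewer than $2^{18}$ such steps can occur.

At the exit of an early iterate, (3.3) and the inequalities $u_i\geqslant-2$ for $i=19,20$ show that $u_{18}$ and $u_{19}$ are bounded. The residual is bounded by induction, so $\bar t=O(1)$ by (3.1). The stepsize is therefore less than $1$, and the overshoot is $O(1/n^2)$. Throughout the current step, we then have $f=e+O(1/n)$ and $f_{17},f_{18}=1+O(1/n^2)$.

Suppose that some $g_i$ with $i\geqslant19$ vanishes during this step, and let $u$ be the first state where this happens. By (3.3), $i$ is $19$ or $20$. There are three cases.

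- If $i=20$, then $u_{18}=-2-4/r_{20}<-2f_{18}$, which is impossible.
- If $i=19$ and $g_{18}\leqslant0$, then $u_{19}=-2$ and $u_{18}=2/r_{19}$. By (3.1), $u_{17}\leqslant-2-4/r_{19}<-2f_{17}$, which is impossible.
- If $i=19$ and $g_{18}>0$, then $u_{17}\geqslant6$. Suppose that $g_l\leqslant0$ for some $l\in[2:17]$, and take the largest such $l$. Then $u_l\geqslant6$ and $u_{l+1}\geqslant0$, so that $u_{l-1}\leqslant-16$, which is impossible. Hence $g_l\geqslant2$ for all $l\in[2:18]$. Since $g$ has moved by $O(1/n^2)$ since the exit, the iterate was in $C_{18}$, a contradiction.

The run therefore reaches $C_{18}$ in fewer than $2^{18}$ iterations, and lemma 4.1 applies from there. Exactly $n-17$ iterations remain. $\square$

## 5 A lower bound on the iterative complexity above the threshold

We now fix $\gamma>8$ and $\theta\in(0,1/2)$. The goal is to steer the residual to a vector whose Newton path has $\lceil n^\theta\rceil$ simultaneous kinks at a time that is still to come, and then to apply lemma 3.4.

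Almost all the extra stepsizes will be negligible. The others are used in two stages. The first stage uses $\gamma>8$ to raise the even components of the residual on a zone that moves forward faster than the index $k$ of the cells $C_k$. The second stage adjusts isolated components at the far end of that zone, before $k$ gets there.

### Changing the residual

**Definition 5.1 (attainable pair).** A pair $(f,t)$ is *attainable* if, for every $\zeta>0$, some $(\gamma/n^2)$-run started at zero reaches, with stepsizes less than $1$, an iterate $u$ such that $\|f(u)-f\|<\zeta$ and $t(u)<t+\zeta$.

The pair $(e,1)$ is attainable, and increasing $t$ preserves attainability.

**Lemma 5.2 (one useful overshoot).** *Let $(f,t)$ be attainable. Let $u'\in P(f)$ lie in a cell other than $C_n$, with $t(u')>t$. Let $T$, $\bar u$, and $\bar t$ be its target, exit, and exit time. Let $\lambda>0$ and $\tilde f:=f(\bar u+\lambda T)$. If*
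$$\frac\lambda{\bar t}<\frac\gamma{n^2}\qquad\text{and}\qquad\frac{\|\tilde f\|^2}{\|f\|^2}<\frac{\bar t+\lambda}{t(u')},\tag{5.1}$$
*then $(\tilde f,\bar t+\lambda)$ is attainable.*

PROOF. By lemma 3.3, there are runs with an iterate $u$ in the cell of $u'$, such that $t(u)\leqslant t(u')$ and $f(u)$ is arbitrarily close to $f$. The exit from this cell depends continuously on the residual. Take an overshoot close to $\lambda$ that avoids the finitely many break-stepsizes.

By (3.6) and the first inequality of (5.1), the extra stepsize is less than $\gamma/n^2$. By the second inequality, the squared norm of the residual is multiplied by less than $1/(1-\alpha)$. Since $\Theta=\|f\|^2/(2t^2)$, the merit function is multiplied by less than $1-\alpha$. So (2.1) holds. $\square$

### Reduction to the even indices

Choose $\beta\in(\theta,1/2)$ and a power $\eta\leqslant1/4$ of $1/2$ such that $8(1+\eta)<\gamma$. Put
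$$m:=\lceil n^\beta\rceil,\qquad\nu:=\lceil n^\theta\rceil,\qquad L:=\lceil(\ln n)^2\rceil,\qquad\kappa:=4/n,\qquad s_0:=\lfloor n/4\rfloor .$$
The estimates below are for $n\to\infty$ and are uniform in all the indices. Note that $\kappa m^2=o(1)$.

All the residuals that we consider have the form
$$f_{2s}=1+\kappa\delta_s,\qquad f_{2s+1}=1,$$
where $0\leqslant\delta_s=O(1)$ and $\delta_s=0$ outside $[s_0:R]$, for some $R=s_0+O(m)$. The letter $j$ denotes an index in $[s_0:R]$, and $k:=2j-1$. Hence $r_k\sim n$, $D_k\sim n^2$, and $\tau_k\sim n^2/2$.

Write $u_{2s}+2f_{2s}=\kappa v_s$, and suppose that $\sigma_i=-1$ for odd $i>k$ and for all $i>2R$. The equations (3.1) at these odd indices read
$$u_{2s+1}=\kappa\big(\delta_s+\delta_{s+1}-\tfrac12(v_s+v_{s+1})\big).\tag{5.2}$$
Substitution in the equations at the even indices gives
$$v_{s-1}+(2+4\sigma_{2s})v_s+v_{s+1}=p_s:=2(\delta_{s-1}+2\delta_s+\delta_{s+1}),\qquad j<s\leqslant R.\tag{5.3}$$
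By (3.3), $\kappa(v_s-2\delta_s)=1-cr_{2s}$ for $s\geqslant R$. Eliminating $c$ gives the boundary condition
$$v_{R+1}=\frac{r_{2R+2}}{r_{2R}}(v_R-2\delta_R)+\frac n{r_{2R}},\tag{5.4}$$
in which both fractions are $1+o(1)$.

A *$j$-profile* consists of signs $\sigma_{2j},\sigma_{2j+2},\dots,\sigma_{2R}$ and of nonnegative numbers $v_j,\dots,v_{R+1}$, of size $O(m^2)$, that satisfy (5.3) and (5.4).

**Lemma 5.3 (from a profile to a state).** *A $j$-profile extends to a state of $P(f)$ with time $\tau_k+o(n)$, whose other signs are those of $C_k$. At this state, $|g_i|\geqslant1+k-i$ for $i\leqslant k$, $|g_i|\geqslant1$ for odd $i>k$, and $v_s$ is strictly increasing for $s\geqslant R+1$.*

PROOF. Define $u_i$ for $i>k$ by the profile, (5.2), and (3.3). Then $c\sim1/n$, which gives the claims for the indices $i>2R$. The other odd components are $o(1)$, so that $u_i+2=2+o(1)$ there. We have $u_{k+1}=-2+o(1)$, and equation (3.1) at $k+1$ defines $u_k=o(1)$. The remaining claims follow from (3.2), in which $\delta$ contributes $O(m)$ to the time. $\square$

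We say that $\delta$ is *available at $j$* if $(f,\tau_{2j-1}-n)$ is attainable. Since $\tau_{k+2}-\tau_k\sim4n$, a vector $\delta$ obtained from lemma 5.2 at a time $\tau_k+o(n)$ is available at $j+1$.

### First stage: getting ahead

**Lemma 5.4 (a uniform zone far ahead).** *There are $R=s_0+O(m)$ and a vector $\delta$ of the above form, available at $R-m$, such that, with $S:=R-(\nu+1)L$,*
$$\delta_s=1+o(1)\quad(S-1\leqslant s<R),\qquad\delta_R=\tfrac12+o(1).$$

PROOF. *Overshooting from $C_k$.* Let $\delta$ be available at $j$. When all the signs $\sigma_{2s}$ with $s\geqslant j$ equal $-1$, the solutions of (5.3)–(5.4) are
$$v_s=\frac{1-cr_{2s}}\kappa+2\delta_s+8\sum_{l>s}(l-s)\delta_l .$$
Write $c=1/(2n+1-4y)$. The first term is then $nc(s-y)$. For $s$ and $y$ within $O(m)$ of $s_0$, we have $nc=1+O(m/n)$, and so
$$v_s=Y_s-y+o(1),\qquad\text{where } Y_s:=s+2\delta_s+8\sum_{l>s}(l-s)\delta_l .$$
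The sequence $Y$ is convex, since its second differences are the $p_s$.

The largest $y$ for which all the $v_s$ with $s\geqslant j$ are nonnegative is $Y_{\min}+o(1)$, where $Y_{\min}:=\min_{s\geqslant j}Y_s$. For this $y$, lemma 5.3 provides a state $\bar u$. The target $T$ of $C_k$ satisfies $|T_i|=O\big((1+(k-i)^+)/n\big)$, by (3.2) and (3.5). The bounds of lemma 5.3 then show that $u':=\bar u-\sqrt n\,T$ lies in $C_k$. Its exit is $\bar u$, and its time exceeds $\tau_k-n$.

By (3.5), an overshoot $\lambda$ increases $c$ by $\lambda/D_k$, and hence increases $y$ by $(1+o(1))\lambda/4$. Consider the overshoot that leads to a level $y$ with $\frac14\leqslant y-Y_{\min}\leqslant1+\eta+o(1)$. It satisfies
$$\frac\lambda{\bar t}\leqslant\frac{8(1+\eta)+o(1)}{n^2}<\frac\gamma{n^2}.$$
By (3.7), it adds $(-v_s)^+=(y-Y_s+o(1))^+$ to $\delta_s$ for $s\geqslant j$, and changes nothing else.

In the moves below, at most three components of $\delta$ change. Thus $\|\tilde f\|^2/\|f\|^2=1+O(n^{-2})$, while $\bar t/t(u')\geqslant1+n^{-3/2}$. So (5.1) holds, and the new $\delta$ is available at $j+1$.

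*The moves.* Start from $\delta=0$ and $j=s_0$, and take $y=s_0+1+\eta$. Up to $o(1)$, this gives $(\delta_{s_0},\delta_{s_0+1})=(1+\eta,\eta)$.

From now on, $R$ is the last index with $\delta_R\neq0$. We maintain $R\geqslant j$ and, up to $o(1)$, the relations $\delta_{R-1}\geqslant1$ and $\delta_R=z\in\{\eta,2\eta,4\eta,\dots,1/2\}$. Still up to $o(1)$, they imply
$$Y_{R-1}\geqslant R+1+8z,\qquad Y_R=R+2z,\qquad Y_s=s\quad(s>R).$$
We use three moves.

| move | used when | level $y$ | $y-Y_{\min}$ | new $(\delta_R,\delta_{R+1},\delta_{R+2})$ |
|---|---|---|---|---|
| A | $z\leqslant1/4$ | $R+1+2z$ | $1$ | $(1+z,\ 2z,\ 0)$ |
| B | $z=1/2$ | $R+2+\eta$ | $1+\eta$ | $(3/2+\eta,\ 1+\eta,\ \eta)$ |
| C | $z=1/2$ | $R+3/2$ | $1/2$ | $(1,\ 1/2,\ 0)$ |

In each case, $Y_{R-1}-y\geqslant6\eta-o(1)$. By convexity, no $\delta_s$ with $s<R$ changes. The errors $o(1)$ do not accumulate, because the new values depend only on $y$ and $\delta_R$, and the last nonzero one depends only on $y$.

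Each move increases $j$ by one. Moves A and C preserve $R-j$, and move B increases it by one. We apply A and B until $R-j=m$ and $z=1/2$, which takes $O(m)$ moves. We then apply C a total of $(\nu+1)L+1$ times. $\square$

### Second stage: creating a multiple kink

From now on, $R$ and $S$ are those of lemma 5.4. For $l\in[1:\nu]$, put
$$h_l:=S+lL,\qquad a_l:=h_l-2 .$$
Let $\delta(G,H)$ be the vector of lemma 5.4 with $H_l$ added to its component $h_l$ and $G_l$ added to its component $h_l+2$, for each $l$. The parameter $H_l$ will create a kink at the index $2a_l$, and $G_l$ prevents a symmetric kink from appearing on the other side of $h_l$.

We call $(G,H)$ *admissible* if, for each $l$, either $H_l=0$ and $G_l\in[0,2]$, or $G_l=2$ and $H_l\in[0,25]$. Its *reference vector* $(v_S,\dots,v_{R+1})$ is defined by $v_S=1$, by (5.4), and by
$$v_{s-1}+6v_s+v_{s+1}=p_s,\qquad S<s\leqslant R.\tag{5.5}$$
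This is (5.3) with all the signs equal to $1$. Let $\rho:=3-2\sqrt2=0.1715\ldots$, so that $\rho^2-6\rho+1=0$.

**Lemma 5.5 (the reference vector).** *For large $n$, the following properties hold.*

1) *If $(G,H)$ is admissible, then $v_s\leqslant16$ for all $s$. Moreover, $v_R,v_{R+1}\geqslant0.4$, and $v_s\geqslant0.8$ for every $s<R$ that is not one of the $a_l$. If $H=0$, then also $v_{a_l}\geqslant0.8$.*
2) *For $G=2e$, the map $H\mapsto(v_{a_l})_{l}$ is an affine bijection of $\mathbb R^\nu$, and its zero $H^*$ lies in $(23,25)^\nu$. If $0\leqslant H\leqslant H^*-e/n$, then $v_{a_l}\geqslant n^{-2}$ for all $l$.*

PROOF. Once $v_{R+1}$ is eliminated, the system is strictly diagonally dominant, and its inverse is bounded in the $\ell_\infty$ norm.

Put $\varphi_0:=2-\sqrt2$ and $\varphi_s:=-\sqrt2(-\rho)^{|s|}$ for $s\neq0$. This sequence solves (5.5) on $\mathbb Z$ when $\delta$ is the unit vector at $0$. Put also $B:=3/(7-\rho)=0.439\ldots$ We claim that $v_R,v_{R+1}=B+o(1)$ and that, for $s<R$,
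$$v_s=1+B(-\rho)^{R-s}+\sum_l\big(H_l\varphi_{s-h_l}+G_l\varphi_{s-h_l-2}\big)+o(1).$$
Indeed, for $G=H=0$ and up to $o(1)$, we have $p_s=8$ for $s<R-1$, $p_{R-1}=7$, and $p_R=4$, while (5.4) reads $v_{R+1}=v_R$. The proposed values thus satisfy all the equations up to $o(1)$, which proves the claim.

1) We have $0.585<\varphi_0<0.586$ and $0<\varphi_s<0.25$ for odd $s$. We also have $-0.042<\varphi_{\pm2}<0$, and $-0.0013<\varphi_s<0$ for even $|s|\geqslant4$. For admissible parameters and $s\neq-2$, it follows that $0.88\leqslant1+H_l\varphi_s+G_l\varphi_{s-2}\leqslant15.7$. The upper bound also holds at $s=-2$, and so does the lower bound if $H_l=0$. Finally, $1-B\rho>0.9$. Since $L\to\infty$, the blocks and the end of the zone affect one another only by $o(1)$.

2) The sequence $s\mapsto\varphi_{s-h_l}$ satisfies the homogeneous boundary conditions up to $O(\rho^L)$. So the matrix of the map is $-\sqrt2\rho^2I$, up to entries of size $O(\rho^L)$. The quantity $\nu\rho^L$ is smaller than any negative power of $n$. The matrix is therefore invertible, and
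$$H^*_l=\frac{1-2\sqrt2\rho^4}{\sqrt2\rho^2}+o(1)=23.96\ldots+o(1).$$
If $0\leqslant H\leqslant H^*-e/n$, then $v_{a_l}\geqslant\sqrt2\rho^2/n-O(\nu\rho^L)\geqslant n^{-2}$. $\square$

To reach $H^*$ exactly, we must be able to raise one component of the residual without touching any other.

**Lemma 5.6 (raising a single component).** *Let $n$ be large and $R-m\leqslant j<S$. Let $\delta=\delta(G,H)$ with $(G,H)$ admissible, and let $h\in\{h_l,h_l+2\}$. Assume one of the following conditions:*

- (a) *$v_{a_i}\geqslant n^{-2}$ for all $i>l$;*
- (b) *$h=h_l$, $G=2e$, $H_l=H_l^*-1/n$, and $H_i=H^*_i$ for all $i>l$.*

*Then $P(f)$ meets a cell whose first $2h+1$ signs are those of $C_k$ and in which $\sigma_{2h+2}=1$. It leaves this cell at a time $\bar t=\tau_k+o(n)$, at a state where only $g_{2h}$ vanishes.*

*Moreover, let $0<\Delta\leqslant1/(20(R-j))$. The overshoot that adds $\Delta$ to $\delta_h$ is at most $1$, makes no other $g_i$ vanish, and satisfies (5.1) for every state $u'$ of $P(f)$ in this cell.*

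PROOF. *The cell.* Take $\sigma_{2s}=-1$ for $s\in[j:h]$ and $\sigma_{2s}=1$ for $s\in[h+1:R]$. The other signs are those of $C_k$. By lemma 3.1, the target satisfies $T_{2h}<0$.

In case (a), let $v$ be the reference vector of $(G,H)$.

In case (b), let $v$ be the reference vector of $(2e,H^*)$, with $v_h$ lowered by $2/n$. This accounts for the smaller value of $p_{h+1}$. We also choose anew the signs $\sigma_{2a_i}$ for $i>l$, from left to right, so that $T_{2a_i}>0$. This is possible by lemma 3.1. It does not affect (5.3), since $v_{a_i}=0$.

In both cases, $v$ satisfies (5.4) and the equations (5.3) with $s>h$.

*The exit.* For $s\geqslant h$, put $\psi_s:=T_{2s}/T_{2h}$. This sequence solves the homogeneous version of the same equations. Its modulus is nonincreasing, so that $|\psi_{s-1}|\geqslant5|\psi_s|$ whenever $\sigma_{2s}=1$. This is the case for $h<s\leqslant h+L-5$. Since $\rho<1/5$, diagonal dominance gives
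$$\psi_s=(-\rho)^{s-h}+O(5^{-L}),\qquad s\geqslant h .$$
We claim that
$$v_s-(v_h+\xi)\psi_s>0\qquad\text{for }s\in[h+1:R+1]\text{ and }\xi\in[0,\Delta].\tag{5.6}$$
If $s$ is not one of the $a_i$, the left-hand side exceeds $1/4$, by lemma 5.5 and because $16\rho^2<0.48$. If $s=a_i$ in case (a), it is at least $n^{-2}-O(5^{-L})$. If $s=a_i$ in case (b), it is positive because $v_s=0$ and $\psi_s<0$.

Put $w_s:=v_s-v_h\psi_s$ for $s\geqslant h$, so that $w_h=0$. Extend $w$ down to the index $j$ by (5.3). As $v$ satisfies (5.5) at $h$ up to $o(1)$,
$$w_{h-1}=p_h-w_{h+1}=v_{h-1}+(6-\rho)v_h+o(1)\geqslant1 .$$
Further to the left, the second differences of $w$ are the $p_s$, which are nonnegative and bounded. Hence $h-s\leqslant w_s=O(m^2)$ for $s\in[j:h]$.

Thus $w$ is a $j$-profile. Lemma 5.3 gives a state $\bar u\in P(f)$, of time $\tau_k+o(n)$, at which only $g_{2h}$ vanishes. Since $T_{2h}<0$, it is the exit from the cell $\sigma$.

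*The overshoot.* By (3.4), $|T_i|$ is an affine function of $i$ on $[1:k]$, with a decrement between $|T_k|$ and $2|T_k|$. It is also affine on $[k:2h+1]$, with a decrement between $|T_{2h}|/2$ and $2|T_{2h}|$, because $\sigma_{2h+1}\neq\sigma_{2h+2}$. Since $1\leqslant T_1\leqslant2$, we obtain $|T_k|\leqslant2/k$ and
$$\frac1{4(2k-1)(R-j)}\leqslant|T_{2h}|\leqslant\frac2{k(h-j)}=o(1/n).$$
The required overshoot is $\lambda=\kappa\Delta/|T_{2h}|$, which is at most $1$ because $2k\sim n$. This gives the first inequality of (5.1). The second one holds because
$$\frac{\|\tilde f\|^2}{\|f\|^2}-1\leqslant\frac{3\lambda|T_{2h}|}n<\frac\lambda{\bar t},$$
provided that no other $g_i$ vanishes. We check this last point index by index.

- For $i\leqslant k$, we have $T_i>0$.
- For odd $i>k$, we have $|g_i(\bar u)|\geqslant1>\lambda|T_i|$.
- For $i=2s$ with $j\leqslant s<h$, we have $\lambda|T_i|\leqslant\kappa\Delta(1+4(h-s))<\kappa w_s$.
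- For $i=2s$ with $h<s\leqslant R+1$, this is (5.6).
- For $i=2s$ with $s>R+1$, we have $|g_i(\bar u)|>\kappa/4>\kappa\Delta\geqslant\lambda|T_i|$. $\square$

Each of these increments is small, but their sum over $j$ is a harmonic sum, which diverges.

**Lemma 5.7 (reaching the multiple kink).** *For large $n$ and for all $H$ in some neighborhood of $H^*$, the vector $\delta(2e,H)$ is available at $S$.*

PROOF. For a given $j$, lemmas 5.6 and 5.2 can be applied successively for $l=\nu,\nu-1,\dots,1$. To see this, consider an overshoot at $h'$ followed by one at $h<h'-1$. The state reached by the first overshoot lies on the new Newton path. Its cell and the cell used for the second overshoot first differ at the index $2h+2$, where the target is negative for the former and positive for the latter. By lemma 3.3, the second cell comes later on the path, as lemma 5.2 requires.

For each $j\in[R-m:S-2]$, we can therefore add up to $1/(20(R-j))$ to every $G_l$, or to every $H_l$, as long as condition (a) holds. Since $\beta>\theta$,
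$$\sum_{j=R-m}^{S-2}\frac1{20(R-j)}\geqslant\frac1{20}\ln\frac m{(\nu+1)L+2}\to\infty .$$
We first raise $G$ from $0$ to $2e$, and then raise $H$ from $0$ to $H^*-e/n$. By lemma 5.5, condition (a) holds throughout. So $\delta(2e,H^*-e/n)$ is available at $S-1$.

For $j=S-1$, we add $1/n$ to $H_\nu,\dots,H_1$ in this order, under condition (b). Each of these $\nu$ exits has a single vanishing component $g_i$, and all the other requirements are strict inequalities. They remain satisfied, with the same cells, when the $\nu$ increments are slightly modified. $\square$

**Proposition 5.8 (worst-case lower bound above the threshold).** *Let $\omega\in(0,1/2)$, $\gamma>8$, and $\theta\in(0,1/2)$. For every large enough $n$, algorithm 2.1 on the Fathi problem of dimension $n$, started at zero, has a run whose extra stepsizes all lie in $(0,\gamma/n^2]$ and that takes at least $2^{n^\theta}$ iterations.*

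PROOF. For small $\zeta\geqslant0$, lemma 5.5 provides a vector $H^\zeta$, tending to $H^0=H^*$, such that the reference vector of $(2e,H^\zeta)$ satisfies $\kappa v_{a_l}=\zeta^l$ for all $l$. With all the signs equal to $1$, this reference vector is an $S$-profile.

Lemma 5.3 turns it into a state $u^\zeta$, of time $\tau_{2S-1}+o(n)$, which depends continuously on $\zeta$. We have $g_{2a_l}(u^\zeta)=\zeta^l$, and no other component of $g(u^0)$ vanishes.

By lemma 3.4, for small $\zeta>0$, the path $P(f(u^\zeta))$ meets $2^\nu$ cells at times larger than $\tau_{2S-1}-n$. By lemma 5.7, the pair $(f(u^\zeta),\tau_{2S-1}-n)$ is attainable. Lemma 3.3 then gives a $(\gamma/n^2)$-run from zero with an iterate in each of these cells. None of these iterates is the solution, since their residuals are at least $e$. The run therefore has at least $2^\nu\geqslant2^{n^\theta}$ iterations. $\square$

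## 6 Comparison with the numerical experiments

The implementation of [3] starts each iteration with a value $\varepsilon^0$ and halves it until it is acceptable. Up to rounding errors, it thus produces $\varepsilon^0$-runs. The table below sorts the counts of [3; table 5.1] by the value of $\gamma=\varepsilon^0n^2$. We have made no new experiment.

| $\varepsilon^0$ | $n$ | $\gamma$ | iterations in [3] | asymptotic regime |
|---|---|---|---|---|
| $10^{-7}$ | $8$ to $2048$ | $\leqslant0.42$ | $n$ | exactly $n$ |
| $10^{-5}$ | $8$ to $256$ | $\leqslant0.66$ | $n$ | exactly $n$ |
| $10^{-5}$ | $512$ | $2.6$ | $n+12$ | $n+O(1)$ |
| $10^{-5}$ | $1024$ | $10.5$ | $6367$ | above the threshold |
| $10^{-5}$ | $2048$ | $41.9$ | $16337$ | above the threshold |

The two observed changes of behavior occur when $\gamma$ passes $1$ and when it passes $8$. Our results are asymptotic, and they do not predict the counts in the last two rows.

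## 7 Conclusion

On the Fathi problem started at zero, the count of $n$ iterations found in [3] holds up to an additive constant for extra stepsizes bounded by $\gamma/n^2$ with $\gamma<8$. For every $\gamma>8$, the same instance has runs of length at least $2^{n^\theta}$, for any $\theta<1/2$ and large $n$. Avoiding the kinks and imposing the Armijo condition therefore do not guarantee a polynomial number of iterations, even when the extra stepsizes are $O(1/n^2)$ and the initial Newton path has only $n$ pieces.

We do not know what happens for $\gamma=8$, nor whether the exponent $1/2$ can be increased. The growth of the number of iterations under the halving rule of [3], when $\gamma>8$, also remains open.
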